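\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.3in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\sort}{sort}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\key}{key}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\dap}[1]{\mathrm{d}_{#1_+}}

\title[A Near-Linear Bi-Lipschitz Ansatz]{A Near-Linear Bi-Lipschitz Ansatz for Antisymmetric Functions with Optimal $\ell_1$ Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dym, Lu and Mizrachi obtained a continuous and universal ansatz for antisymmetric functions of $n$ particles in $\RR^d$ from bi-Lipschitz embeddings of $\RR^{d\times n}/A_n$. Their embedding with $2nd+1$ features takes quadratic time and has no distortion estimate. Their quantified embedding has about $n^3$ features and distortion about $n^2$. For every fixed $d\geq2$, we construct a piecewise linear embedding with $O(n\log^3n)$ features, near-linear evaluation time, and $\ell_1$ distortion $O(\log n)$. This distortion is optimal among all embeddings, whatever their dimension and cost. In near-linear time we also obtain distortion $O(n^\epsilon)$ with $O(n/\epsilon)$ features, and a bi-Lipschitz embedding with $(2n-1)d$ features. The bounds hold on the whole configuration space and are polynomial in $d$.
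\end{abstract}

\maketitle

\section{Introduction}

Neural networks have become a standard way to parameterize the wave functions of many-electron systems \cite{pfau,hermann}. Such a wave function depends on the positions $x=(x_1,\ldots,x_n)\in\RR^{d\times n}$ of $n$ identical fermions, and it must obey
\begin{equation}
\Psi(\sigma x)=(-1)^\sigma\Psi(x),\qquad \sigma\in S_n,
\end{equation}
where $\sigma x=(x_{\sigma(1)},\ldots,x_{\sigma(n)})$. One would like an ansatz which satisfies this identity exactly and is also universal, stable and fast.

Continuous universal ansatzes with polynomially many features were given in \cite{chenlu,ye}; see also \cite{fu}. The sortlet of \cite{sortlet} is an antisymmetric layer which costs only $O(n\log n)$ operations, but its universality is proved there using discontinuous parameterizations. Stability was addressed by Dym, Lu and Mizrachi \cite{DLM}. They feed a network with features which are invariant to the alternating group $A_n$ and bi-Lipschitz on the quotient. Following \cite{balan}, they project the particles onto lines and sort them, and they append a signed minimal gap for each line. This gives a bi-Lipschitz embedding with $2nd+1$ features, computed by $2nd+1$ sorts, whose distortion is not estimated \cite[Theorem 3]{DLM}. With about $n^2$ sorts, and so about $n^3$ features, they bound the distortion by about $n^2$ \cite[Appendix A]{DLM}.

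Related results are known for the full group $S_n$. For sorted projections, \cite{DWTLB} proves that the Euclidean distortion can be made of order $n^2$ and is never below order $\sqrt n$. That paper also reduces the dimension by a linear sketch, applied after all the sorts have been computed. In the plane, far fewer sorts suffice if only injectivity is required \cite{MPS}; see also \cite{LS}. For points on a grid of side $\Delta$, quadtrees give $\ell_1$ distortion $O(d\log\Delta)$ \cite{charikar,IT}, and can be combined with sparse sketches \cite{IP}. The quadtree bound is of no use for particles in the continuum, whose mutual distances have unbounded ratios. Moreover, none of these features distinguishes a configuration from its odd permutations.

\subsection{Goals}
We look for one $A_n$-invariant embedding of all of $\RR^{d\times n}$ which has \textbf{optimal distortion} and \textbf{near-linear complexity}, in both the number of features and the evaluation time. We work mainly in the $\ell_1$ norm. Among the $p$-norms it admits the largest class of $1$-Lipschitz target functions.

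\subsection{Main Contributions}
Theorem \ref{thm:main} attains both goals for every fixed $d\geq2$. Table \ref{tab} compares it with \cite{DLM}. The theorem also lowers the exponent of $n$ in the distortion for every finite $p$, although we claim optimality only for $p=1$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & Features & Time & $\ell_1$ distortion & $\ell_2$ distortion\\
\midrule
\cite[Appendix A]{DLM} & $\tilde O(n^3)$ & $\tilde O(n^3)$ & $\tilde O(n^2)$ & $\tilde O(n^2)$\\
\cite[Theorem 3]{DLM} & $2nd+1$ & $\tilde O(n^2)$ & finite & finite\\
\midrule
Theorem \ref{thm:main}(1) & $O(n\log^3n)$ & $\tilde O(n)$ & $\Theta(\log n)$ & $\tilde O(n)$\\
Theorem \ref{thm:main}(2) & $O(n/\epsilon)$ & $\tilde O(n)$ & $\tilde O(n^\epsilon)$ & $\tilde O(n^{1+\epsilon})$\\
Theorem \ref{thm:main}(3) & $(2n-1)d$ & $\tilde O(n)$ & finite & finite\\
\bottomrule
\end{tabular}
\medskip
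\caption{Embeddings of $\RR^{d\times n}/A_n$ for fixed $d$. The notation $\tilde O$ hides powers of $\log n$.}
\label{tab}
\end{table}

We use no projections other than the $d$ coordinates. From the sorted coordinates we compute a family of pivots, and at each scale we label a particle by the first pivots within its reach. The symmetric features record how labels change with the scale. The antisymmetric features record the sign of the permutation which sorts the labels. The main point is that each particle has only $O(d\log n)$ labels over all scales, and that the scales at which labels change are stable in $\ell_1$.

Several ingredients come from earlier work. Labeling a point by the first center within reach is the rule behind least-element lists \cite{cohen} and the random partitions of \cite{CKR,FRT}. We replace their random centers by deterministic averages of order statistics. Bounding transport cost by a fixed routing through the scales is the idea of \cite{charikar,IT,sherman}. Appending equivariant features to invariant ones is the scheme of \cite{DLM}, studied in general in \cite{orbit}. An average over a one-parameter family of orderings is used to build a continuous frame in \cite{genus}. Our lower bound is a short deduction from \cite{GO} and \cite{GNS}.

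\section{Low-Distortion Representation of Antisymmetric Functions}

Throughout, $n,d\geq2$, $\log=\log_2$, and the constants in $O(\cdot)$ are absolute. Norms of matrices are entrywise, and $\|\cdot\|$ means $\|\cdot\|_1$. A map is \emph{piecewise linear} if it is linear on each of finitely many closed polyhedral cones which cover its domain. Such a map is continuous and positively homogeneous. An \emph{operation} is an arithmetic operation or comparison, on real numbers or on integers of $O(\log(nd))$ bits. Constants which do not depend on the input are stored in advance.

\subsection{$A_n$-invariant Embeddings and their Distortion}
As in \cite{DLM}, let
\begin{equation}
\dap p(x,y)=\min_{\sigma\in A_n}\|x-\sigma y\|_p .
\end{equation}
The \emph{distortion} $D_p(\mu)$ of an $A_n$-invariant map $\mu:\RR^{d\times n}\to\RR^m$ is the infimum of $c_2/c_1$ over all $c_1,c_2>0$ for which
\begin{equation}\label{eq:bilip}
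c_1\dap p(x,y)\leq\|\mu(x)-\mu(y)\|_p\leq c_2\dap p(x,y),\qquad x,y\in\RR^{d\times n}.
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $n,d\geq2$ and $0<\epsilon\leq1$, each of the following holds for some $A_n$-invariant piecewise linear map $\mu:\RR^{d\times n}\to\RR^m$ which can be evaluated in $n(d\log n)^C$ operations:
\begin{enumerate}
\item $m\leq Cnd^3\log^3n$ and $D_1(\mu)\leq Cd\log n$;
\item $m\leq Cnd/\epsilon$ and $D_1(\mu)\leq n^\epsilon(d\log n)^C$;
\item $m=(2n-1)d$ and $D_1(\mu)<\infty$.
\end{enumerate}
Conversely, every $A_n$-invariant map, into any $\RR^m$, has $D_1(\mu)\geq C^{-1}\log n$.
\end{theorem}

Comparing norms in the domain and in the range gives $D_p(\mu)\leq(mnd)^{1-1/p}D_1(\mu)$. So all three maps are bi-Lipschitz for every $p$, and for fixed $d$ the first has $D_p(\mu)=\tilde O(n^{2-2/p})$.

The ansatz of \cite{DLM} associated with $\mu$ is $\frac12\bigl(f(\mu(x))-f(\mu(\tau_0x))\bigr)$, where $\tau_0$ is a fixed transposition and $f$ is a network. Their approximation rates \cite[Proposition 1]{DLM} hold for any bi-Lipschitz $\mu$, and so for ours. The distortion controls how much regularity is lost in passing from $\Psi$ to $f$.

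\begin{prop}
Let $\mu$ be the map of Theorem \ref{thm:main}(1), scaled to have Lipschitz constant $1$ in $\ell_1$. Every antisymmetric $\Psi:\RR^{d\times n}\to\RR$ which is $1$-Lipschitz in $\ell_1$ equals $\frac12\bigl(f(\mu(x))-f(\mu(\tau_0x))\bigr)$ for some $f:\RR^m\to\RR$ which is $(Cd\log n)$-Lipschitz in $\ell_1$.
\end{prop}

\begin{proof}
Since $\Psi$ is $A_n$-invariant, $|\Psi(x)-\Psi(y)|\leq\dap1(x,y)\leq Cd\log n\,\|\mu(x)-\mu(y)\|$. So $f(\mu(x))=\Psi(x)$ defines a Lipschitz function on the image of $\mu$. Extend it by McShane's theorem, and use $\Psi(\tau_0x)=-\Psi(x)$.
\end{proof}

In the rest of this section we build an explicit embedding $\zeta$ of distortion $O(d\log n)$, whose values are long but sparse vectors. In Section \ref{sec:dim} we compress it. The lower bound is proved in Appendix \ref{app}.

\subsection{Labels in One Dimension}
Set $H=\lceil\log n\rceil+1$ and $R=9(H+1)$. Let $\DD$ be the family of dyadic intervals
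\[
J_{k,j}=\bigl(j2^{-k},(j+1)2^{-k}\bigr],\qquad 0\leq k\leq H,\quad 0\leq j<2^k .
\]
There are fewer than $8n$ of them. We call $k$ the \emph{level} of $J_{k,j}$, and define its \emph{height} by
\[
\hgt(J_{k,j})=9k+(j\bmod 9)\in\{0,\ldots,R-1\}.
\]
We order $\DD$ by increasing height, breaking ties from left to right. Longer intervals thus come earlier, and the root $(0,1]$ is first.

For $z\in\RR^n$, let $z^*(u)=\sort(z)_{\lceil nu\rceil}$, $0<u\leq1$, be its nondecreasing quantile function. The \emph{pivots} of $z$ are
\begin{equation}
c_J(z)=\frac1{|J|}\int_Jz^*(u)\,du,\qquad J\in\DD .
\end{equation}
They are symmetric piecewise linear functions of $z$. Every entry of $z$ is a pivot, because each interval $(\frac{i-1}n,\frac in]$ contains a dyadic interval of level $H$. Sorting is $1$-Lipschitz in every $p$-norm, so for each level $k$,
\begin{equation}\label{eq:pivot}
|c_J(z)-c_J(z')|\leq\|z-z'\|_\infty,\qquad
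\sum_{J\text{ of level }k}n|J|\,|c_J(z)-c_J(z')|\leq\|z-z'\| .
\end{equation}

The \emph{label} of an entry $t$ of $z$ at scale $h>0$ is
\begin{equation}
\lambda(t,h)=\text{the first }J\in\DD\text{ with }|c_J(z)-t|\leq h .
\end{equation}
As $h$ grows, the label can only move earlier in the order. Explicitly,
\begin{equation}\label{eq:interval}
\lambda(t,h)=J\iff |c_J-t|\leq h<\min_{J'\text{ before }J}|c_{J'}-t|,
\end{equation}
where the minimum is $\infty$ for the root. Let $\Lambda(t)=\{\lambda(t,h):h>0\}$.

\begin{lemma}\label{lem:local}
For every $z\in\RR^n$:
\begin{enumerate}
\item The intervals in $\Lambda(z_i)$ have distinct heights. In particular $|\Lambda(z_i)|\leq R$, and the height strictly decreases whenever the label changes with increasing $h$.
\item Each $J\in\DD$ belongs to $\Lambda(z_i)$ for at most $9n|J|$ indices $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J=J_{k,j}=\lambda(t,h)$, and let $u$ be any point with $z^*(u)=t$. We claim that
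\begin{equation}\label{eq:near}
(j-4)2^{-k}<u<(j+5)2^{-k}.
\end{equation}
Otherwise the gap between $u$ and $J$ has length at least $4|J|$, and it contains a dyadic interval $J'$ of length $2|J|$. Since $z^*$ is monotone, $c_{J'}$ lies between $t$ and $c_J$, so $|c_{J'}-t|\leq h$. This is impossible, as $J'$ precedes $J$.

For fixed $u$ and $k$, \eqref{eq:near} confines $j$ to nine consecutive integers. This proves (1). For fixed $J$, it confines $u$ to an interval of length $9|J|$. Each entry of $z$ accounts for a set of values of $u$ of length $1/n$, which proves (2).
\end{proof}

\subsection{Labels in Higher Dimensions}
For $x\in\RR^{d\times n}$ we apply this construction to each row $r\in[d]$, and obtain pivots $c^r_J$ and label functions $\lambda^r$. These depend only on the matrix $S(x)$ obtained by sorting each row of $x$. Write $\Lambda^r_i$ for the set of labels of the entry $x_{ri}$, and put
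\[
\rho^r_{i,J}=|c^r_J-x_{ri}| .
\]
The label of $x_{ri}$ changes only at the scales $\rho^r_{i,J}$ with $J\in\Lambda^r_i$.

Let $V=\DD^d$. For $v\in V$ let $c_v=(c^1_{v_1},\ldots,c^d_{v_d})\in\RR^d$. The label of particle $i$ is
\[
\lambda_i(x,h)=\bigl(\lambda^1(x_{1i},h),\ldots,\lambda^d(x_{di},h)\bigr)\in V,
\]
and it satisfies
\begin{equation}\label{eq:close}
\|c_{\lambda_i(x,h)}-x_i\|_\infty\leq h .
\end{equation}
For small $h$ we have $c_{\lambda_i(x,h)}=x_i$. For large $h$ every particle has the label $o$ which consists of $d$ roots.

We will prove Lipschitz bounds by differentiating along a segment $x+s\delta$, $0\leq s\leq1$. After removing finitely many values of $s$, the segment splits into \emph{regular intervals}. On each of these, all the functions $c^r_J$, $\rho^r_{i,J}$ and $|c^r_J-c^r_{J'}|$ are affine in $s$, and every comparison between numbers of the forms $0$, $\rho^r_{i,J}$, $\rho^r_{i,J}/2$ and $|c^r_J-c^r_{J'}|$ has a constant outcome ($<$, $=$ or $>$). In particular, the sets $\Lambda^r_i$ and the order in which labels change are constant on a regular interval. A dot denotes the derivative in $s$.

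\begin{lemma}\label{lem:speed}
On every regular interval,
\[
\sum_{r,i}\sum_{J\in\Lambda^r_i}|\dot c^r_J|\leq R\|\delta\|,
\qquad
\sum_{r,i}\sum_{J\in\Lambda^r_i}|\dot\rho^r_{i,J}|\leq2R\|\delta\| .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:local}(2), the first sum is at most $9\sum_{r,J}n|J||\dot c^r_J|$. Applying \eqref{eq:pivot} on each level bounds this by $9(H+1)\|\delta\|$. The second bound follows from $|\dot\rho^r_{i,J}|\leq|\dot c^r_J|+|\delta_{ri}|$ and $|\Lambda^r_i|\leq R$.
\end{proof}

\subsection{Construction of the Symmetric Features}
For an ordered pair $e=(v,w)$ of distinct elements of $V$, define
\begin{equation}
\begin{split}
L_e(x)&=\|c_v-c_w\|_\infty,\\
\varphi_{i,e}(x)&=\frac1{\ln2}\int_0^\infty\mathbf 1\bigl[\lambda_i(x,h)=v,\ \lambda_i(x,2h)=w\bigr]\frac{dh}h,\\
F^0_e(x)&=L_e(x)\sum_{i=1}^n\varphi_{i,e}(x).
\end{split}
\end{equation}
One may think of $\varphi_{i,\cdot}$ as a unit flow from $x_i$ to $c_o$, and of $F^0_e$ as the cost paid on the edge $e$. The map $F^0$ is $S_n$-invariant.

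By \eqref{eq:interval}, the condition in the integral reads $a\leq h<b$. Here $a=a_{i,e}(x)$ is a maximum, and $b=b_{i,e}(x)$ a minimum, of numbers $\rho^r_{i,J}$ and $\rho^r_{i,J}/2$. The number $b$ is finite, since $v$ and $w$ are not both $o$. By \eqref{eq:pivot}, the functions $a$, $b$ and $L_e$ are $2$-Lipschitz. We call $(i,e)$ \emph{active} if $a<b$. In that case the interval cannot contain both $h$ and $2h$ for any $h>0$, because $v\neq w$. Together with \eqref{eq:close}, this gives
\begin{equation}\label{eq:active}
0<a<b\leq2a,\qquad L_e\leq3a,\qquad L_e\varphi_{i,e}=L_e\log(b/a)\leq\frac3{\ln2}(b-a).
\end{equation}
Inactive pairs contribute zero, so each term $L_e\varphi_{i,e}$ is continuous in $x$.

For fixed $i$, the active intervals are disjoint, and their endpoints lie in the set
\begin{equation}\label{eq:jumps}
\bigl\{\rho^r_{i,J},\ \rho^r_{i,J}/2\ :\ r\in[d],\ J\in\Lambda^r_i\bigr\}.
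\end{equation}
Hence at most $2ndR$ pairs are active at any $x$.

It is convenient to state lower bounds in terms of
\[
W(x,y)=\min_{\sigma\in S_n}\sum_i\|x_i-y_{\sigma(i)}\|_\infty,\qquad
W_+(x,y)=\min_{\sigma\in A_n}\sum_i\|x_i-y_{\sigma(i)}\|_\infty .
\]
Both satisfy the triangle inequality, and $W_+\leq\dap1\leq dW_+$.

\begin{lemma}\label{lem:F0}
The map $F^0$ is $28R$-Lipschitz. If $S(x)=S(y)$, then $W(x,y)\leq\|F^0(x)-F^0(y)\|$.
\end{lemma}

\begin{proof}
\textbf{Upper bound.} By continuity it suffices to bound the derivative on a regular interval. Fix $i$. For an active pair, \eqref{eq:active} gives
\[
L_e|\dot\varphi_{i,e}|\leq\frac{3a}{\ln2}\left(\frac{|\dot a|}a+\frac{|\dot b|}b\right)\leq\frac3{\ln2}\bigl(|\dot a|+|\dot b|\bigr).
\]
Each point of \eqref{eq:jumps} is an endpoint of at most two active intervals. Since $9/\ln2<13$,
\begin{equation}\label{eq:first}
\sum_eL_e|\dot\varphi_{i,e}|\leq13\sum_r\sum_{J\in\Lambda^r_i}|\dot\rho^r_{i,J}| .
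\end{equation}
Next, $|\dot L_e|\leq\sum_{r:\,v_r\neq w_r}(|\dot c^r_{v_r}|+|\dot c^r_{w_r}|)$. Fix $r$ and $J$. The scales at which $x_{ri}$ has label $J$ form an interval. So the scales with $\lambda^r(x_{ri},h)=J\neq\lambda^r(x_{ri},2h)$ lie in an interval of the form $[\beta/2,\beta)$, which has measure $1$ for $dh/(h\ln2)$. The same holds for the scales with $\lambda^r(x_{ri},2h)=J\neq\lambda^r(x_{ri},h)$. Both sets are empty unless $J\in\Lambda^r_i$. Therefore
\begin{equation}\label{eq:second}
\sum_e|\dot L_e|\varphi_{i,e}\leq2\sum_r\sum_{J\in\Lambda^r_i}|\dot c^r_J| .
\end{equation}
Summing \eqref{eq:first} and \eqref{eq:second} over $i$ and using Lemma \ref{lem:speed}, we get $\|\dot F^0\|\leq28R\|\delta\|$.

\textbf{Lower bound.} Let $f:\RR^d\to\RR$ be $1$-Lipschitz for $\|\cdot\|_\infty$. The step function $g(h)=f(c_{\lambda_i(x,h)})$ equals $f(x_i)$ near $0$ and $f(c_o)$ near $\infty$. The measure $dh/h$ is invariant under dilation, so the following integral telescopes:
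\[
f(x_i)-f(c_o)=\frac1{\ln2}\int_0^\infty\bigl(g(h)-g(2h)\bigr)\frac{dh}h=\sum_{e=(v,w)}\bigl(f(c_v)-f(c_w)\bigr)\varphi_{i,e}(x).
\]
If $S(x)=S(y)$, then $x$ and $y$ have the same pivots. Sum over $i$, subtract the corresponding identity for $y$, and use $|f(c_v)-f(c_w)|\leq L_e$. This gives
\[
\sum_if(x_i)-\sum_if(y_i)\leq\|F^0(x)-F^0(y)\| .
\]
By Kantorovich--Rubinstein duality and Birkhoff's theorem, the supremum of the left side over $f$ is $W(x,y)$.
\end{proof}

We now remove the logarithm in \eqref{eq:active}, to make the features piecewise linear. An active term equals $a\,\gamma(L_e/a,b/a)$, where $\gamma(u,u')=u\log u'$ on $[0,3]\times[1,2]$. Cut this rectangle into squares of side $1/\Theta$, and each square into two triangles. Let $\tilde\gamma$ be the interpolant of $\gamma$ which is affine on every triangle, and define
\begin{equation}
F_e(x)=\sum_{i:\,(i,e)\text{ active}}a_{i,e}\,\tilde\gamma\left(\frac{L_e}{a_{i,e}},\frac{b_{i,e}}{a_{i,e}}\right).
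\end{equation}
We take $\Theta=C_0nd^2R$, with $C_0$ a sufficiently large absolute integer.

\begin{lemma}\label{lem:F}
The map $F$ is $S_n$-invariant and $29R$-Lipschitz. If $S(x)=S(y)$, then $W(x,y)\leq2\|F(x)-F(y)\|$.
\end{lemma}

\begin{proof}
The second derivatives of $\gamma$ are bounded, so $E=\tilde\gamma-\gamma$ is $O(1/\Theta)$-Lipschitz. It vanishes on the side $u'=1$, so also $|E|=O(1/\Theta)$. Hence the function $aE(L/a,b/a)$ is $O(1/\Theta)$-Lipschitz on the convex cone $\{0\leq L\leq3a,\ a\leq b\leq2a\}$, and it vanishes when $a=b$. It follows that $F-F^0$ is continuous. On a regular interval it is a sum of at most $2ndR$ such terms, with $2$-Lipschitz arguments. Its Lipschitz constant is therefore $O(ndR/\Theta)$, which is at most $1/(2d)$ for large $C_0$.

As $F-F^0$ is $S_n$-invariant, its values at $x$ and $y$ differ by at most $\frac1{2d}\min_{\sigma\in S_n}\|x-\sigma y\|\leq W(x,y)/2$. Both claims now follow from Lemma \ref{lem:F0}.
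\end{proof}

\subsection{Construction of the Antisymmetric Features}
Let $K=6dR$, and let $P$ be the least prime larger than both $|V|$ and $K$. Number the elements of $V$ by $0,\ldots,|V|-1$. This orders $V$ and identifies it with a subset of the field $\FF_P$.

Let $\chi(x,h)$ be the sign of the permutation which sorts $\lambda_1(x,h),\ldots,\lambda_n(x,h)$, and let $\chi(x,h)=0$ if two of these labels coincide. In particular $\chi(x,h)=0$ for large $h$. Integrating $\chi$ over all scales could produce cancellation, so we separate the scales by a symmetric key:
\begin{equation}
\begin{split}
\kappa(x,h)&=\sum_{r,i}\hgt\bigl(\lambda^r(x_{ri},h)\bigr),\\
\key(x,h)&=\Bigl(\kappa(x,h),\ \sum_i\lambda_i(x,h),\ \ldots,\ \sum_i\lambda_i(x,h)^K\Bigr)\in\{0,\ldots,ndR\}\times\FF_P^K .
\end{split}
\end{equation}
For each possible key $\alpha$, define
\begin{equation}
q_\alpha(x)=\int_0^\infty\chi(x,h)\,\mathbf 1[\key(x,h)=\alpha]\,dh .
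\end{equation}
The map $q$ is antisymmetric. We will use two properties of the key.

\begin{enumerate}
\item[(K1)] The number of entries of $x$ whose labels at scales $h$ and $h'$ differ is at most $|\kappa(x,h)-\kappa(x,h')|$. This follows from Lemma \ref{lem:local}(1).
\item[(K2)] Two lists in $V^n$ which differ in at most $K$ places, and have the same first $K$ power sums, are equal as multisets. Indeed, delete the places where they agree. Since $P>K$, Newton's identities show that the remaining lists are the roots of the same monic polynomial.
\end{enumerate}

By (K1), for fixed $x$ the scales with a given key form an interval on which all labels are constant. So each nonzero $q_\alpha(x)$ is the signed length of such an interval, and there are at most $ndR$ of them. Let $\eta(x)=\min_{i\neq j}\|x_i-x_j\|_\infty$.

\begin{lemma}\label{lem:q}
The map $q$ is $4R$-Lipschitz. If $S(x)=S(y)$ and $\sum_i\|x_i-y_i\|_\infty<\eta(x)/4$, then
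\[
\|q(x)+q(y)\|\geq\eta(x)/8 .
\]
\end{lemma}

\begin{proof}
\textbf{Upper bound.} Fix a list of $n$ distinct labels. By \eqref{eq:interval}, the length of the set of scales at which $x$ has this list is continuous in $x$. Each $q_\alpha$ is a finite signed sum of such lengths, so $q$ is continuous. On a regular interval, each scale $\rho^r_{i,J}$ with $J\in\Lambda^r_i$ is an endpoint of at most two of the intervals of constant key. Lemma \ref{lem:speed} gives $\|\dot q\|\leq4R\|\delta\|$.

\textbf{Many scales are good.} Write $\eta=\eta(x)$ and $\omega=\sum_i\|x_i-y_i\|_\infty<\eta/4$. The configurations $x$ and $y$ have the same pivots and label functions. Let $t,t'$ be two entries of one row, and omit the row index.

Suppose that $\lambda(t,h)\neq\lambda(t',h)$, and let $J$ be the earlier of the two labels. Then $c_J$ is within distance $h$ of exactly one of $t,t'$. So $h$ lies between $|c_J-t|$ and $|c_J-t'|$, for some $J\in\Lambda(t)\cup\Lambda(t')$. These scales have total length at most $2R|t-t'|$.

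Next, let $\beta_k(t)=\min_{\hgt(J)\leq k}|c_J-t|$, which is $1$-Lipschitz in $t$. We have $\hgt(\lambda(t,h))=\sum_{k=0}^{R-1}\mathbf 1[h<\beta_k(t)]$, and therefore
\[
\int_0^\infty\bigl|\hgt(\lambda(t,h))-\hgt(\lambda(t',h))\bigr|\,dh\leq R|t-t'| .
\]
Apply these two estimates to all pairs $x_{ri},y_{ri}$. The function
\[
Z(h)=\#\bigl\{(r,i):\lambda^r(x_{ri},h)\neq\lambda^r(y_{ri},h)\bigr\}+|\kappa(x,h)-\kappa(y,h)|
\]
then has integral at most $3R\|x-y\|\leq3dR\,\omega\leq K\eta/8$. Call $h$ \emph{good} if $0<h<\eta/4$ and $Z(h)\leq K$. By Markov's inequality, the good scales have total length at least $\eta/8$.

\textbf{Equal keys force equal labels.} Let $h$ be good, and suppose that $\key(y,h')=\key(x,h)$ for some $h'>0$. We claim that $\lambda_i(y,h')=\lambda_i(x,h)$ for every $i$.

By (K1), the labels of $y$ at $h$ and at $h'$ differ in at most $|\kappa(y,h)-\kappa(x,h)|$ entries. So the lists $(\lambda_i(x,h))_i$ and $(\lambda_i(y,h'))_i$ differ in at most $Z(h)\leq K$ places. By (K2) they are equal as multisets. There are two cases.

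If $h'<h+\omega$, fix $i$ and choose $j$ with $\lambda_i(y,h')=\lambda_j(x,h)$. By \eqref{eq:close},
\[
\|x_i-x_j\|_\infty\leq\omega+h'+h<2h+2\omega<\eta,
\]
so $j=i$.

If $h'\geq h+\omega$, then the pivot of $\lambda^r(x_{ri},h)$ is within distance $h'$ of $y_{ri}$. So $\lambda^r(y_{ri},h')$ is no later than $\lambda^r(x_{ri},h)$ in the order of $\DD$, for all $r$ and $i$. For each $r$ these two lists are equal as multisets, so they are equal term by term. This proves the claim.

\textbf{No cancellation.} Let $h$ be good and $\alpha=\key(x,h)$. Since $2h<\eta$, \eqref{eq:close} shows that the labels $\lambda_i(x,h)$ are distinct. Thus $|q_\alpha(x)|$ is the length of the set of scales at which $x$ has key $\alpha$. By the claim, $q_\alpha(y)$ is zero or has the same sign as $q_\alpha(x)$, so $|q_\alpha(x)+q_\alpha(y)|\geq|q_\alpha(x)|$. Summing over the keys of good scales gives at least $\eta/8$.
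\end{proof}

\begin{remark}
The signed gaps of \cite{DLM} cannot replace $q$ in a near-linear construction. Take $d(n-1)-1$ directions, any $d$ of which are independent. Let $x_1=0$, and let $x_2\neq0$ be orthogonal to $d-1$ of them. For each $i\geq3$ take $d$ unused directions, and choose $x_i$ orthogonal to the first $d-1$, with $x_i-x_2$ orthogonal to the last. The particles are distinct, but every projection has a tie, so all signed gaps vanish. Hence at least $d(n-1)$ generic directions are needed, which is the number appearing in \cite[Table 1]{DLS}. In particular, the count $n(d-1)+1$ in \cite[Theorem 2]{DLM} has to be raised when $n\geq d+2$. The results quoted in Table \ref{tab} are unaffected.
\end{remark}

\subsection{The Sparse Embedding}
We combine the sorted rows with the two families of features:
\begin{equation}
\zeta(x)=\bigl(34R\,S(x),\ F(x),\ q(x)\bigr).
\end{equation}
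This map is $A_n$-invariant, and $\zeta(x)$ has at most $4ndR$ nonzero entries. Its total number of coordinates $U$ satisfies $\log U=O(K\log P)=O(d^2\log^2n)$.

\begin{theorem}\label{thm:sparse}
For all $x,y\in\RR^{d\times n}$,
\[
\frac1{18d}\,\dap1(x,y)\leq\|\zeta(x)-\zeta(y)\|\leq67R\,\dap1(x,y).
\]
\end{theorem}

\begin{proof}
The map $G=(F,q)$ is $33R$-Lipschitz and $S$ is $1$-Lipschitz. With invariance, this gives the upper bound.

For the lower bound, suppose first that $S(x)=S(y)$. We show that
\begin{equation}\label{eq:same}
W_+(x,y)\leq18\|G(x)-G(y)\| .
\end{equation}
Let $\sigma$ attain $W=W(x,y)$, and recall that $W\leq2\|F(x)-F(y)\|$. If $\sigma$ is even, then $W_+=W$ and we are done. If $\sigma$ is odd, exchanging a closest pair of particles of $x$ shows that $W_+\leq W+2\eta(x)$. When $\eta(x)\leq4W$, this is at most $9W$, which suffices. Otherwise Lemma \ref{lem:q} applies to $x$ and $\sigma y$. Since $q(\sigma y)=-q(y)$, it gives $\eta(x)\leq8\|q(x)-q(y)\|$, and \eqref{eq:same} follows again.

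For general $x,y$, form $y'$ by replacing the $j$th smallest entry in each row of $y$ by the $j$th smallest entry in the same row of $x$, for all $j$, with ties broken arbitrarily. Then $S(y')=S(x)$ and $\|y-y'\|=\|S(x)-S(y)\|$. By \eqref{eq:same},
\begin{align*}
W_+(x,y)&\leq18\|G(x)-G(y')\|+\|y-y'\|\\
&\leq18\|G(x)-G(y)\|+(18\cdot33R+1)\|S(x)-S(y)\|\leq18\|\zeta(x)-\zeta(y)\| .
\end{align*}
Finally, $\dap1\leq dW_+$.
\end{proof}

\begin{prop}\label{prop:complexity}
The nonzero entries of $\zeta(x)$, with their indices, can be computed in $n(d\log n)^{O(1)}$ operations. The map $\zeta$ is piecewise linear, and all differences $\zeta(x)-\zeta(y)$ lie in a union of $(nd)^{O(nd)}$ linear subspaces of dimension at most $(2n-1)d$.
\end{prop}

\begin{proof}
\textbf{Complexity.} Sorting the rows and taking prefix sums gives all pivots. For the entry of rank $j$ in a row, \eqref{eq:near} with $u=j/n$ leaves at most $R$ candidate labels. Scanning them in order gives its label as a step function of $h$. For each particle we then sort the set \eqref{eq:jumps} and read off the active pairs. We evaluate $\tilde\gamma$ by binary search, using a stored table of $\Theta+1$ logarithms. Terms with the same index $e$ are collected by sorting.

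To compute $q$, sort the at most $ndR$ label changes by scale and process them one at a time. Each changes one summand of $\kappa$ and one summand of each power sum. Keep the pairs $(\lambda_i,i)$ in a balanced search tree with subtree sizes, together with the sign of the permutation which sorts them and the number of distinct labels. When a pair moves from rank $j$ to rank $j'$, the sign is multiplied by $(-1)^{j-j'}$. All labels and keys have $O(d^2\log^2n)$ bits, so each update costs $(d\log n)^{O(1)}$ operations.

\textbf{Linear pieces.} We subdivide $\RR^{d\times n}$ in three steps. First fix the order of each row, which makes the pivots linear. Then fix the signs of all differences $c^r_J-x_{ri}$ and $c^r_J-c^r_{J'}$. Their absolute values become a family of $(nd)^{O(1)}$ linear forms. Finally, fix the sign of every combination of at most three of these forms with integer coefficients of size at most $20\Theta$.

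In the interior of a resulting cone, the sequence of label changes and the set of active pairs are constant. For an active pair, each of $a$, $b$ and $L_e$ is one of the forms or half of one, and $(L_e/a,b/a)$ stays in one triangle. So $\zeta$ is linear there, and by continuity on the closed cone.

Each step cuts a cone by $(nd)^{O(1)}$ hyperplanes, and $k$ hyperplanes cut $\RR^{nd}$ into at most $(k+1)^{nd}$ regions. So there are $(nd)^{O(nd)}$ cones. On a product of two cones, $\zeta(x)-\zeta(y)$ is a linear function of $2nd$ variables. Translating all particles of both configurations by the same vector preserves the cones and this difference. Hence the linear function has rank at most $2nd-d$.
\end{proof}

\section{More Efficient Embeddings}\label{sec:dim}

We prove the three upper bounds in Theorem \ref{thm:main} by composing $\zeta$ with linear maps. These maps are chosen at random, once. A successful choice works for all inputs simultaneously.

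\subsection{Optimal Distortion with Near-Linear Dimension}
The next lemma is the expander sketch of \cite{BGIKS}. We include its proof because we need to apply the matrix without storing its $U$ columns.

\begin{lemma}\label{lem:hash}
Let $U\geq2$ and $1\leq k\leq U$. There is a matrix $B$ with $U$ columns, $O(k\log U)$ rows and $O(\log U)$ nonzero entries per column, such that $\|Bv\|\leq\|v\|$ for all $v$. If $v$ has at most $k$ nonzero entries, then $\|Bv\|\geq\|v\|/2$, and $Bv$ can be computed in $k(\log 2U)^{O(1)}$ operations.
\end{lemma}

\begin{proof}
Let $T=\lceil\log U\rceil+2$, and let $Q$ be the power of two in $[256k,512k)$. Identify $[U]$ with a subset of a field of characteristic two whose size is between $512U$ and $1024U$. Take $T$ independent uniformly random polynomials of degree less than $k$ over this field, and keep $\log Q$ bits of their values. This gives $k$-wise independent maps $g_1,\ldots,g_T:[U]\to[Q]$. Column $u$ of $B$ has the entry $1/T$ in the rows $(l,g_l(u))$, $l\in[T]$, and zeros elsewhere. The upper bound is clear, and the running time follows from fast multipoint evaluation \cite[Chapter 10]{GG}.

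List a set of $j\leq k$ columns in some order. Call a nonzero entry a \emph{collision} if its row was already used by an earlier column. The number of collisions does not depend on the order. Each of the $Tj$ entries is a collision with conditional probability at most $2^{-8}$. So there are more than $Tj/4$ collisions with probability at most $2^{Tj}2^{-2Tj}$. Since $\sum_{j\geq1}U^j2^{-Tj}\leq1/3$, we can choose the polynomials so that this happens for no such set.

Now list the support of $v$ by decreasing $|v_u|$. Each initial segment of length $j$ contains at most $Tj/4$ collisions. By summation by parts, the total weight $|v_u|/T$ of all collisions is at most $\|v\|/4$. The other entries lie in distinct rows, so $\|Bv\|\geq\frac34\|v\|-\frac14\|v\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
Apply Lemma \ref{lem:hash} with $k=\min(8ndR,U)$, and let $\mu_1=B\zeta$. Every difference $\zeta(x)-\zeta(y)$ has at most $k$ nonzero entries, so Theorem \ref{thm:sparse} gives $D_1(\mu_1)=O(dR)=O(d\log n)$. The number of features is $O(ndR\log U)=O(nd^3\log^3n)$. The running time follows from Proposition \ref{prop:complexity}.
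\end{proof}

\subsection{Linear Dimension}
Write $N=nd$, and let $M$ be the number of features of $\mu_1$. Then $N\leq M=O(Nd^2\log^3n)$. By Proposition \ref{prop:complexity}, the differences $\mu_1(x)-\mu_1(y)$ lie in a union $\mathcal K\subseteq\RR^M$ of $N^{O(N)}$ subspaces of dimension at most $(2n-1)d$. We treat nearly sparse vectors and spread vectors separately, as is customary for random matrices \cite{RV}.

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Let $m'=\lceil C_1N/\epsilon\rceil$, with $C_1$ a large absolute constant. If $m'\geq M$, the map $\mu_1$ already suffices, so assume $m'<M$. Put $w=\lceil\log M\rceil+2=O(\log N)$ and $k=\lceil N/w\rceil$.

\textbf{Nearly sparse vectors.} Let $B_1$ be the matrix of Lemma \ref{lem:hash} for $M$ columns and sparsity $k$. It has $O(N)$ rows. Let $\|v\|=1$. If the entries of $v$ outside the $k$ largest in absolute value have norm at most $1/6$, then $\|B_1v\|\geq\frac12\cdot\frac56-\frac16=\frac14$. Otherwise $v$ has at least $k$ entries of absolute value at least $1/(6M)$, and we call it \emph{spread}.

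\textbf{Spread vectors.} Let $B_2$ be an $m'\times M$ matrix with independent entries. Each is uniform on $[-1,1]$ with probability $\min(1,2w/k)$, and zero otherwise. Put $\theta=N^{-\epsilon}/16$, and fix a spread unit vector $v$. A given row vanishes on its $k$ largest coordinates with probability at most $e^{-2w}\leq\theta$. If it does not vanish there, its product with $v$ has absolute value at most $\theta/(6M)$ with conditional probability at most $\theta$. So the probability that at least half of the rows give such a small product is at most
\[
2^{m'}(2\theta)^{m'/2}\leq N^{-\epsilon m'/2}.
\]
Outside this event, $\|B_2v\|\geq m'\theta/(12M)$.

The set of spread unit vectors in $\mathcal K$ contains a $\theta/(24M)$-net of size at most $N^{O(N)}(1+48M/\theta)^{2N}=N^{O(N)}$. For large $C_1$, the last bound holds on the entire net with probability at least $3/4$. Since $\|B_2u\|\leq m'\|u\|$ for all $u$, we then have $\|B_2v\|\geq m'\theta/(24M)$ for every spread unit vector $v\in\mathcal K$.

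\textbf{Combining the matrices.} Let $\Gamma=12w^2m'/N$. This is at least six times the expected number of nonzero entries in a column of $B_2$. By Chernoff's bound, some column has more than $\Gamma$ of them with probability at most $M2^{-\Gamma}\leq1/4$. Fix a matrix $B_2$ for which this does not occur and the bound for spread vectors holds. For all $v\in\mathcal K$,
\[
\frac{\theta N}{288w^2M}\|v\|\leq\|B_1v\|+\Gamma^{-1}\|B_2v\|\leq2\|v\| .
\]
Thus $\mu=(B_1\mu_1,\Gamma^{-1}B_2\mu_1)$ has $O(N/\epsilon)$ features, and its distortion is at most $O(N^\epsilon w^2M/N)\,D_1(\mu_1)\leq n^\epsilon(d\log n)^{O(1)}$. As $m'<M$, the two matrices have $O(w^2M^2/N)\leq n(d\log n)^{O(1)}$ nonzero entries. This bounds the additional running time.
\end{proof}

The number $(2n-1)d$ was obtained for $S_n$-invariant embeddings in \cite{DWTLB}. To reach it in near-linear time, we use a matrix with Hankel structure.

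\begin{proof}[Proof of Theorem \ref{thm:main}(3)]
Let $m=(2n-1)d$. For $b\in\RR^{m+M-1}$ define $T_b:\RR^M\to\RR^m$ by $(T_bv)_j=\sum_lb_{j+l-1}v_l$. For fixed $v\neq0$, the linear map $b\mapsto T_bv$ is onto: if $v_l$ is the last nonzero entry, it is triangular in $b_l,\ldots,b_{l+m-1}$, with diagonal entries $v_l$.

Let $Y$ be one of the nonzero subspaces which make up $\mathcal K$. The pairs $(b,v)$ with $v\in Y$, $\|v\|_2=1$ and $T_bv=0$ form a smooth manifold of dimension at most $(m-1)+(M-1)$. Its projection to $\RR^{m+M-1}$ has measure zero. So for almost every $b$, the map $T_b$ is injective, and hence bounded below, on each of the finitely many subspaces $Y$. Then $T_b\mu_1$ is bi-Lipschitz. Applying $T_b$ is a convolution, which takes $O(M\log M)$ operations by the fast Fourier transform.
\end{proof}

\section{Conclusions}
For fixed $d\geq2$, the least $\ell_1$ distortion of an $A_n$-invariant embedding of $n$ particles is of order $\log n$. It is attained by piecewise linear features whose number and cost are within logarithmic factors of the input size. Every Lipschitz antisymmetric function factors through these features with only a logarithmic loss in its Lipschitz constant.

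We do not know whether $O(nd)$ features suffice for logarithmic distortion, or how small the Euclidean distortion can be in near-linear time. We have not optimized the absolute constants or tested the ansatz numerically.

\appendix
\section{Lower Bound for $A_n$-invariant Embeddings}\label{app}

Let $X_k$ be the space of real functions $\nu$ with zero sum on the grid $\{0,\ldots,k\}^2$. We give it the transportation norm $\|\nu\|_{X_k}=\sup_f\sum_zf(z)\nu(z)$, where $f$ ranges over functions which are $1$-Lipschitz for the $\ell_1$ distance. We use two known results.

\begin{enumerate}
\item Gartland and Ostrovskii \cite{GO} proved that the probability measures on this grid, with the earth mover's distance, require distortion $\Omega(\log k)$ in $L_1$. The same then holds for $X_k$, which contains them isometrically.
\item Giladi, Naor and Schechtman \cite{GNS} proved that there is an absolute constant $C_2$ with the following property. Let $X$ be a finite-dimensional normed space and $\delta=C_2^{-1}(\dim X)^{-5/2}$. If a maximal $\delta$-separated subset of its unit ball embeds in $L_1$ with distortion $D$, then $X$ embeds in $L_1$ with distortion at most $C_2D$.
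\end{enumerate}

The passage from measures to finite configurations follows the application given in \cite{GNS}.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
By the two results, the unit ball of $X_k$ contains a $\delta$-separated set $\mathcal N$, with $\delta\leq1$ of order $k^{-5}$, which requires distortion $\Omega(\log k)$ in $L_1$. Let $T=\lceil8k(k+1)^2/\delta\rceil=O(k^8)$.

For $\nu\in\mathcal N$, round each value away from the origin to a multiple of $1/T$, and adjust the value at the origin to keep the sum zero. The result $\hat\nu$ satisfies $\|\hat\nu-\nu\|_{X_k}\leq2k(k+1)^2/T\leq\delta/4$. So rounding has distortion at most $3$ on $\mathcal N$. Testing against the indicator of a point shows that $|\hat\nu(z)|\leq\|\hat\nu\|_{X_k}\leq2$.

Place the grid in a coordinate plane of $\RR^d$, and put $T(\hat\nu(z)+3)$ particles at each grid point $z$. This uses $3T(k+1)^2=O(k^{10})$ particles. For large $n$, choose $k$ of order $n^{1/10}$ so that this number is at most $n$, and put the remaining particles at the origin. Call the configuration $x_\nu$.

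Each $x_\nu$ has two equal particles, so its $A_n$-orbit is its whole $S_n$-orbit. By Kantorovich--Rubinstein duality,
\[
\dap1(x_\nu,x_{\nu'})=T\|\hat\nu-\hat\nu'\|_{X_k}.
\]
Hence $\nu\mapsto\mu(x_\nu)$ embeds $\mathcal N$ in $L_1$ with distortion at most $3D_1(\mu)$. Therefore $D_1(\mu)=\Omega(\log k)=\Omega(\log n)$. For bounded $n$ the claim follows from $D_1(\mu)\geq1$.
\end{proof}

\end{document}
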